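# An isoperimetric law relating accuracy and dissipation in Lipschitz observers for bounded nonlinear systems with exogenous inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boundary layer makes a sliding mode observer Lipschitz, at the cost of an error that shrinks only as the observer is made stiffer. We show that this trade-off binds every finite-dimensional Lipschitz observer, and we find its sharp constant. Stiffness is measured by dissipation, the long-run rate at which an observer contracts volume in its state space. The plant has bounded trajectories and noise-free measurements. The estimated signal is driven by a bounded disturbance that does not enter the first derivative of the output. Any observer that remains bounded and achieves uniform ultimate error $\varepsilon$ from a ball of initial states must dissipate at least $\mathfrak h/\varepsilon-O(1)$. Here $\mathfrak h$ is the Cheeger constant of the error tolerance set relative to the disturbance set. If output derivatives determine the state up to contracting zero dynamics, then smooth time-varying observers with fast oscillations attain $\mathfrak h/\varepsilon+O(1)$. Under standard matching and matrix inequality conditions, a simple boundary-layer observer is already optimal up to an additive constant when the error and the disturbance are measured in the same norm. For linear plants with $m$ channels, a unit Euclidean disturbance bound and a componentwise tolerance, linear observers need $m/\varepsilon-O(1)$, whereas $\mathfrak h\sim\pi\sqrt m$.

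## 1. Introduction

Fault diagnosis, attack detection and disturbance compensation all depend on reconstructing signals that cannot be measured. Sliding mode observers do this with a discontinuous injection, which is usually replaced in implementation by a continuous one with a boundary layer. A thinner layer gives a smaller error and a stiffer differential equation. It is natural to ask whether a better architecture could escape this trade-off.

For linear plants, the solvability of the unknown input observer problem was settled in [2]. Sliding mode designs appear in [3, 4], and a continuous estimator of arbitrary accuracy in [5]. Auxiliary outputs are used in [8] to relax the matching condition. Chakrabarty, Buzzard, Żak, Zhu and Rundell [1] construct boundary-layer sliding mode observers (BL-SMOs) for the incrementally quadratic nonlinearities of [6], and recover the exogenous input to any prescribed accuracy by narrowing the layer. Extended state observers for such plants are given in [7]. These designs come with upper bounds on the error, which do not show what other observers could achieve.

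The available lower bounds are of a different kind. Those for differentiators [9, 10, 11, 12] are caused by measurement noise and vanish with it. Integral constraints on linear filters are developed in [13], and the entropy balance of the Kalman–Bucy filter in [14]. The closest method to ours is the use of the Brunn–Minkowski inequality to bound performance over a channel of finite data rate [15]. In our problem there is no channel and no noise, and the limitation comes from the observer's own flow. To our knowledge, no sharp accuracy bound of this kind was known for nonlinear observers of unrestricted order.

Our **contributions** concern plants with bounded trajectories (Assumption 1) and are the following.

(i) We bound the dissipation of every Lipschitz observer from below by a Cheeger constant divided by its accuracy, less a constant of the plant.

(ii) We attain this bound up to an additive constant, for any relative degree, under a detectability assumption. The main step is to show that the dynamics of an observer can use nonlinear functions of output derivatives at an arbitrarily small cost in dissipation.

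(iii) Under the design conditions of [1], we show that a slightly modified BL-SMO is optimal up to an additive constant when one norm measures both error and disturbance. It is also order-optimal for every concave modulus of continuity of the input.

(iv) For linear plants with $m$ channels, Euclidean disturbance bounds and componentwise tolerances, we show that the leading constant for linear observers exceeds the Cheeger constant by a factor that is asymptotically at least $\sqrt m/\pi$.

Section 2 fixes notation. Section 3 states the problem and proves the lower bound, and Section 4 constructs observers that attain it. Section 5 compares boundary-layer and linear observers with the optimum. Section 6 gives two examples, and Section 7 concludes.

## 2. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\operatorname{vol}$ for Lebesgue measure. Balls have positive radius. A *body* is a compact convex set that has nonempty interior and is symmetric about the origin. A body $W$ defines a norm $\|\cdot\|_W$ and a support function $s_W(p)=\max_{v\in W}p^\top v$. For a smooth compact domain $K$ with outer unit normal $\mathbf n$, we set
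$$\operatorname{Per}_W(K)=\int_{\partial K}s_W(\mathbf n).$$

## 3. Problem Statement and Proposed Solution

### 3.1 Plant model and problem statement

The plant is
$$\dot x=a(x)+Bv,\qquad y=Cx,\qquad w=Hx. \tag{1}$$
The output $y$ is measured, and $w\in\mathbb R^m$ is the **signal to be estimated**. The **disturbance** $v$ is any measurable function with values in a body $W\subset\mathbb R^m$. Errors are measured in the norm of a second body $\mathcal E\subset\mathbb R^m$, the **tolerance set**.

**Assumption 1.** The map $a$ is locally Lipschitz, $CB=0$, and $HB=I_m$. Plant trajectories start in a closed ball $X_0$ and remain in a compact set $X$.

We fix a constant $c_0$ such that $-\operatorname{div}a\le c_0$ almost everywhere on a neighborhood of $X$.

Our main instance of (1) is exogenous input reconstruction for the plant of [1] without sensor disturbances or known inputs,
$$\dot x_p=Ax_p+B_ff(C_qx_p)+Gw,\qquad y=C_px_p. \tag{2}$$
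We model the input by
$$\dot w=-\lambda w+v,\qquad\lambda>0. \tag{3}$$
With $x=(x_p,w)$, the conditions $CB=0$ and $HB=I_m$ hold automatically. Differentiation of a signal is another instance; see Section 6.

**Definition 1 (Observer and accuracy).** An **observer** is a system
$$\dot z=F(t,z,y),\qquad \hat w=h(t,z,y),\qquad z(0)\in Z_0\subset\mathbb R^N, \tag{4}$$
where $N$ is arbitrary, $F$ is locally Lipschitz, $h$ is continuous, and $Z_0$ is a closed ball. All its solutions, along all plant trajectories, must remain in one bounded set. It has **accuracy** $\varepsilon>0$ if
$$\limsup_{t\to\infty}\ \sup\|w(t)-\hat w(t)\|_{\mathcal E}\le\varepsilon .$$
Here and below, the supremum is over initial states and disturbances.

**Definition 2 (Dissipation).** A *majorant* is a locally Lipschitz function $d(t,z,y)$ with $d\ge-\operatorname{div}_zF$ for every $(t,y)$ and almost every $z$. The **dissipation** of (4) is
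$$\mathcal D=\inf_d\ \limsup_{T\to\infty}\ \sup\frac1T\int_0^Td(t,z(t),y(t))\,dt .$$

**Remark 1.** For a linear time-invariant observer, $\mathcal D$ is the sum of the decay rates of the poles. For a smooth observer, it is the worst-case mean rate of volume contraction, which is unchanged by a smooth time-invariant change of observer coordinates. If $F$ has Lipschitz constant $L$ in $z$, then $\mathcal D\le NL$. A lower bound on $\mathcal D$ is therefore also a lower bound on order times gain.

**Definition 3 (Cheeger constant [16, 17]).** We set
$$\mathfrak h=\mathfrak h(W,\mathcal E)=\inf_u\frac{\int s_W(\nabla u)}{\int u},$$
where $u$ ranges over the nonzero, nonnegative Lipschitz functions on $\mathbb R^m$ that vanish outside $\mathcal E$.

### 3.2 Objective and overview of the proposed solution

Our **objective** is to determine $\mathcal D^*(\varepsilon)$, the infimum of the dissipation over all observers of accuracy $\varepsilon$. Under Assumption 1 and the detectability assumption of Section 4, we will prove that
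$$\frac{\mathfrak h}{\varepsilon}-c_0\ \le\ \mathcal D^*(\varepsilon)\ \le\ \frac{\mathfrak h}{\varepsilon}+c_1\qquad\text{for every }\varepsilon>0, \tag{5}$$
with $c_1$ independent of $\varepsilon$.

For the lower bound, we follow the reachable set of the plant and the observer together. Accuracy makes this set thin in the directions in which the disturbance acts. The disturbance then inflates its volume quickly, and the observer must contract volume as quickly to remain bounded. For the upper bound, we confine the error to a set whose ratio of perimeter to volume is nearly minimal.

### 3.3 Properties of the Cheeger constant

The following facts are classical in substance. Parts (i) and (iii) are in the spirit of the flow–cut duality of [18].

**Lemma 1.**

(i) If $\varphi:\mathcal E\to W$ is continuously differentiable and $\operatorname{div}\varphi\ge\kappa$, then $\mathfrak h\ge\kappa$.

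(ii) Let $\tau,r>0$. If $\Sigma$ is compact and $\Sigma+\tau W$ lies in a translate of $r\mathcal E$, then
$$\operatorname{vol}(\Sigma+\tau W)\ge(1+\tau\mathfrak h/r)\operatorname{vol}\Sigma .$$

(iii) For every $\delta>0$, there are a smooth compact domain $K\subset\operatorname{int}\mathcal E$ and a smooth vector field $\Psi_1$ on $K$ such that $\operatorname{Per}_W(K)<(\mathfrak h+\delta)\operatorname{vol}K$ and
$$\mathbf n^\top\Psi_1>s_W(\mathbf n)\ \text{ on }\partial K,\qquad \operatorname{div}\Psi_1\le\mathfrak h+\delta\ \text{ on }K. \tag{6}$$

(iv) We have $\mathfrak h\ge m(\operatorname{vol}W/\operatorname{vol}\mathcal E)^{1/m}$. If $W=\nu\mathcal E$, then $\mathfrak h=m\nu$.

*Proof.* (i) Integration by parts gives $\kappa\int u\le-\int\varphi^\top\nabla u\le\int s_W(\nabla u)$.

(ii) Let $u=\max\{0,1-\operatorname{dist}_W(\cdot,\Sigma)/\tau\}$, with the distance taken in $\|\cdot\|_W$. Almost everywhere, $s_W(\nabla u)\le1/\tau$, and $\nabla u=0$ outside $(\Sigma+\tau W)\setminus\Sigma$. By scaling in Definition 3,
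$$\operatorname{vol}(\Sigma+\tau W)-\operatorname{vol}\Sigma\ \ge\ \tau\int s_W(\nabla u)\ \ge\ \frac{\tau\mathfrak h}{r}\int u\ \ge\ \frac{\tau\mathfrak h}{r}\operatorname{vol}\Sigma .$$

(iii) Choose $u$ whose quotient in Definition 3 is less than $\mathfrak h+\delta$. After a slight shrinking of its support and a mollification, we may take $u$ smooth and supported in $\operatorname{int}\mathcal E$. By Sard's theorem and the coarea formula,
$$\int s_W(\nabla u)=\int_0^\infty\operatorname{Per}_W\{u\ge\ell\}\,d\ell,\qquad \int u=\int_0^\infty\operatorname{vol}\{u\ge\ell\}\,d\ell .$$
Hence some connected component $K$ of some regular superlevel set satisfies $\operatorname{Per}_W(K)<(\mathfrak h+\delta)\operatorname{vol}K$.

Choose a smooth function $b>s_W(\mathbf n)$ on $\partial K$ with $\int_{\partial K}b<(\mathfrak h+\delta)\operatorname{vol}K$. The Neumann problem
$$\operatorname{div}\nabla\phi=\frac{1}{\operatorname{vol}K}\int_{\partial K}b\ \text{ in }K,\qquad \mathbf n^\top\nabla\phi=b\ \text{ on }\partial K$$
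satisfies the compatibility condition, so it has a solution that is smooth up to the boundary. Take $\Psi_1=\nabla\phi$.

(iv) Wulff's inequality [19] states that $\operatorname{Per}_W(K)\ge m(\operatorname{vol}W)^{1/m}(\operatorname{vol}K)^{1-1/m}$. Applying it to the domains in (iii) gives the lower bound. If $W=\nu\mathcal E$, apply (ii) with $\Sigma=\mathcal E$ and $r=1+\tau\nu$. Letting $\tau\to0$ gives $\mathfrak h\le m\nu$. ∎

### 3.4 A lower bound for all observers

**Theorem 1.** Suppose Assumption 1 holds. Then every observer of accuracy $\varepsilon$ satisfies
$$\mathcal D\ \ge\ \frac{\mathfrak h(W,\mathcal E)}{\varepsilon}-c_0 . \tag{7}$$

*Proof.* Let $d$ be a majorant, and let $\bar d$ be the corresponding limit superior in Definition 2. We adjoin a scalar state $\mu$ that stores the volume lost by the plant and the observer. With $p=(x,z,\mu)$, consider
$$\dot p=\mathcal X(t,p)+\mathcal Bv,\qquad
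\mathcal X=\begin{bmatrix}a(x)\\ F(t,z,Cx)\\ \big(d(t,z,Cx)+c_0\big)\mu\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}B\\0\\0\end{bmatrix}. \tag{8}$$
Let $R(t)$ be the set reachable at time $t$ from $X_0\times Z_0\times[0,1]$. It is compact, because $W$ is compact and convex. Since $x$ and $z$ remain bounded,
$$\limsup_{t\to\infty}\frac1t\log\operatorname{vol}R(t)\le\bar d+c_0 . \tag{9}$$

For $x$ near $X$, we have $\operatorname{div}\mathcal X\ge0$ almost everywhere. In this region, the flow of $\mathcal X$ does not decrease the volume of a compact set. For mollifications of $\mathcal X$, this is Liouville's formula. It passes to the limit because the flows converge uniformly and the volume of a compact set is the limit of the volumes of its neighborhoods. Taking $v=0$, we conclude that $\operatorname{vol}R(t)>0$.

Let $E(t,p)=Hx-h(t,z,Cx)$ be the estimation error. Assumption 1 gives
$$E(t,p+\mathcal Bq)=E(t,p)+q\qquad\text{for all }q\in\mathbb R^m. \tag{10}$$
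Fix $r>r'>\varepsilon$, and choose $t_0$ so that $\|E\|_{\mathcal E}\le r'$ on $R(t)$ for all $t\ge t_0$.

Fix $t_1>t_0$, and divide $[t_0,t_1]$ into $n$ intervals of length $\tau$. Set $Q_0=R(t_0)$. Let $Q_i'$ be the image of $Q_{i-1}$ under the flow of $\mathcal X$ over the $i$th interval, and let
$$Q_i=Q_i'+\tau\mathcal BW .$$
Each such step differs by $O(\tau^2)$ from a solution of (8) with a constant disturbance. By Grönwall's inequality, $Q_i$ lies within $O(\tau)$ of $R(t_0+i\tau)$, uniformly in $i$. For large $n$, it follows that $\operatorname{vol}Q_i'\ge\operatorname{vol}Q_{i-1}$ and, since $h$ is continuous, that $\|E\|_{\mathcal E}\le r$ on $Q_i$.

For any point $p$, consider the slice $\Sigma=\{q:p+\mathcal Bq\in Q_i'\}$. The corresponding slice of $Q_i$ is $\Sigma+\tau W$, which lies in a translate of $r\mathcal E$ by (10). Lemma 1(ii) and Fubini's theorem give
$$\operatorname{vol}Q_i\ge(1+\tau\mathfrak h/r)\operatorname{vol}Q_i' .$$
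We multiply these inequalities and let $n\to\infty$. Since $Q_n$ lies within $O(\tau)$ of the compact set $R(t_1)$,
$$\operatorname{vol}R(t_1)\ge e^{\mathfrak h(t_1-t_0)/r}\operatorname{vol}R(t_0).$$
Comparison with (9) yields $\bar d+c_0\ge\mathfrak h/r$. Let $r$ decrease to $\varepsilon$ and take the infimum over $d$. ∎

**Remark 2.** The bound does not depend on the order of the observer or on the gain of $h$. It therefore covers adaptive gains, cascades and finite-dimensional post-filters, as long as Definition 1 is met.

## 4. Attaining the bound using weakly damped oscillators

An upper bound needs some form of detectability. We use auxiliary outputs, as in [8].

**Assumption 2.** The following hold along all plant trajectories.

(i) There are locally Lipschitz functions $Y_0=Cx,\ Y_1,\dots,Y_J$ of the state, and smooth maps $g_j$, such that $Y_{j+1}=\big(Y_j,\frac{d}{dt}g_j(Y_j)\big)$.

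(ii) There are a matrix $U$ and locally Lipschitz maps $F_0,h_0$ such that $\zeta=Ux$ satisfies
$$\dot\zeta=F_0(\zeta,Y_J),\qquad x=h_0(\zeta,Y_J).$$
Moreover, for some $\alpha>0$ and all $\zeta,\zeta',Y$,
$$(\zeta-\zeta')^\top\big(F_0(\zeta,Y)-F_0(\zeta',Y)\big)\le-\alpha|\zeta-\zeta'|^2 .$$

The variable $\zeta$ describes the zero dynamics and may be absent. Under Assumption 1, each $Y_j$ is bounded and Lipschitz in time, uniformly over trajectories. We verify Assumption 2 for the plants of [1] in Section 5.

### 4.1 An averaging lemma

We consider families of equations, one for each plant trajectory, of the form
$$\dot z=F(t,z)=-\Lambda z+\Phi(t,z). \tag{11}$$
Here $\Lambda$ is a fixed positive diagonal matrix, and $\Phi$ is measurable in $t$. The functions $\Phi$, $\partial_z\Phi$ and $\partial_z^2\Phi$ are bounded uniformly over the family. The estimate $\hat w$ is a fixed block of $z$.

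**Definition 4.** Let $\mathcal D\ge0$. The family (11) has **property $\mathsf P(\varepsilon,\mathcal D)$** if for every ball there is $T$ such that each solution starting in that ball, at any time $t_0\ge0$, satisfies
$$\|w(t)-\hat w(t)\|_{\mathcal E}\le\varepsilon\quad(t\ge t_0+T),\qquad
-\int_{t_0}^t\operatorname{div}_zF\le\mathcal D\,(t-t_0)+T\quad(t\ge t_0).$$
The family is a **regular observer with input $Y$** if $\Phi=\Phi(t,z,Y(t))$ for one smooth function $\Phi$ which, together with each of its derivatives, is bounded when $Y$ ranges over a bounded set.

A regular observer with input $y$ and property $\mathsf P(\varepsilon,\mathcal D)$ satisfies Definition 1 for every ball $Z_0$. It has accuracy $\varepsilon$ and dissipation at most $\mathcal D$.

The next lemma is a form of the classical continuous dependence on integrally small perturbations; compare [20].

**Lemma 2.** Let (11) have property $\mathsf P(\varepsilon,\mathcal D)$, and let $M,\delta>0$. There is $\iota>0$ such that the following holds. Let $\Delta(t,z)$ be measurable in $t$, let $\Delta$, $\partial_z\Delta$ and $\partial_z^2\Delta$ be bounded by $M$, and suppose that
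$$\Big|\int_{t_1}^{t_2}\Delta(t,z)\,dt\Big|+\Big|\int_{t_1}^{t_2}\operatorname{div}_z\Delta(t,z)\,dt\Big|\le\iota \tag{12}$$
for every fixed $z$ whenever $0\le t_2-t_1\le1$. Then $F+\Delta$ has property $\mathsf P(\varepsilon+\delta,\mathcal D+\delta)$, uniformly over all such $\Delta$.

*Proof.* Since $\Phi+\Delta$ is bounded, there is a ball $Z$, independent of $\iota$, that is invariant and absorbing for both $F$ and $F+\Delta$. Let $T$ correspond to $Z$ in Definition 4, and set $T'=\max\{T,2T/\delta\}$.

Consider a perturbed solution $\tilde z$ in $Z$ on a window of length $T'$. Its speed is bounded. Split any subinterval of the window into pieces of length at most $\sqrt\iota$, and freeze $\tilde z$ on each piece. By (12), the integrals of $\Delta(t,\tilde z(t))$ and $\operatorname{div}_z\Delta(t,\tilde z(t))$ over the subinterval are $O(\sqrt\iota)$.

By Grönwall's inequality, $\tilde z$ stays within $O(\sqrt\iota)$ of the unperturbed solution that agrees with it at the start of the window. Thus the error at the end of the window is at most $\varepsilon+O(\sqrt\iota)$. The integral of $-\operatorname{div}_z(F+\Delta)$ over the window is at most $(\mathcal D+\delta/2)T'+O(\sqrt\iota)$.

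Choose $\iota$ small. Every sufficiently late time is the end of such a window, which gives the error bound. Summing over consecutive windows gives the divergence bound, since the time needed to reach $Z$ and a final partial window contribute a bounded amount. ∎

We will apply Lemma 2 to cascades, in which $\Delta$ is generated by an upstream block and satisfies the hypotheses only after a transient. This is allowed because $t_0$ is arbitrary in Definition 4, and our transients have uniformly bounded length on each ball of initial states. The divergence of a cascade is the sum of the divergences of its blocks.

### 4.2 An observer that uses the auxiliary outputs

**Lemma 3.** Under Assumptions 1 and 2, there is $c_1\ge0$ such that, for all $\varepsilon,\delta>0$, some regular observer with input $Y_J$ has property $\mathsf P(\varepsilon+\delta,\ \mathfrak h/\varepsilon+c_1+\delta)$. If $\zeta$ is absent, then $c_1=0$.

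*Proof.* We first let the observer use $x$. Take $K$ and $\Psi_1$ from Lemma 1(iii) with a small tolerance $\delta'$, and fix $e_0\in\operatorname{int}K$. Extend $\Psi_1$ smoothly so that $\Psi_1(e)=e-e_0$ outside $\mathcal E$.

Let $B_0$ be a ball about $e_0$ that contains $\mathcal E$ in its interior and has radius greater than $\max_{v\in W}|v|$. Define $\Psi_0(e)=\bar k(e)(e-e_0)$, where $\bar k\ge1$ is smooth, equals a constant $k$ on $B_0$, and equals $1$ outside a larger ball. Let $\Psi(t,e)$ have period $T_0>1$ in $t$, with $\Psi=\Psi_0$ on $[0,1)$ and $\Psi=\Psi_1$ on $[1,T_0)$. Consider
$$\dot{\hat w}=Ha(x)+\Psi\big(t,(Hx-\hat w)/\varepsilon\big). \tag{13}$$
This has the form (11). The scaled error $e=(w-\hat w)/\varepsilon$ obeys
$$\varepsilon\dot e=v-\Psi(t,e),$$
for which $B_0$ is invariant and absorbing.

Suppose that $e\in B_0$ at the start of a phase in which $\Psi=\Psi_0$. After time $s$, the error is a convex combination of its starting value, with weight $\exp(-ks/\varepsilon)$, and a point of $e_0+W/k$. For large $k$, the phase therefore ends with $e\in K$. If it starts with $e\in\mathcal E$, then $e\in\mathcal E$ throughout, by convexity. While $\Psi=\Psi_1$, the set $K$ is invariant by (6). Hence (13) has property
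$$\mathsf P\Big(\varepsilon,\ \frac{\mathfrak h+\delta'}{\varepsilon}+\frac{mk}{\varepsilon T_0}\Big).$$
Choose $\delta'$ small and then $T_0$ large, so that the second argument is at most $\mathfrak h/\varepsilon+\delta/2$.

We now estimate $x$ from $Y_J$. Let $F_0^\sharp$ be a mollification of $F_0$. Let $0\le\chi\le1$ be smooth, compactly supported, and equal to $1$ on a ball of radius $R$ about the origin. Set
$$\dot{\hat\zeta}=\chi(\hat\zeta)F_0^\sharp(\hat\zeta,Y_J)-\big(1-\chi(\hat\zeta)\big)\hat\zeta .$$
Assumption 2 gives $\hat\zeta^\top F_0(\hat\zeta,Y_J)\le-\alpha|\hat\zeta|^2+O(|\hat\zeta|)$. We may therefore fix $R$, depending only on the plant, so that the ball of radius $R-1$ is invariant and absorbing for all sufficiently fine mollifications. On this ball, the negative divergence is at most a constant $c_1$ determined by the dimension of $\zeta$ and a local Lipschitz constant of $F_0$. By contraction, $|\hat\zeta-\zeta|$ is ultimately as small as we wish if the mollification is fine enough.

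Let $\hat x=h_0^\sharp(\hat\zeta,Y_J)$, where $h_0^\sharp$ is smooth, compactly supported, and close to $h_0$ on the relevant compact set. In (13), replace $x$ by $\hat x$ and $a$ by a smooth approximation. Also smooth the switches of $\Psi$ by convex interpolation over short time intervals. The result is a regular observer.

After a transient, these changes perturb (13) as in Lemma 2, with a fixed $M$ and arbitrarily small $\iota$. Lemma 2, applied with $\delta/2$, completes the proof. ∎

### 4.3 Removing a differentiation

By Theorem 1, an accurate pointwise estimate of an auxiliary output can be expensive. However, the vector field in Lemma 3 needs to be correct only on average. We obtain such averages from oscillators whose phases are modulated by the available signals.

**Lemma 4.** Let Assumptions 1 and 2 hold. Suppose a regular observer with input $Y_{j+1}$ has property $\mathsf P(\varepsilon,\mathcal D)$. Then, for every $\delta>0$, some regular observer with input $Y_j$ has property $\mathsf P(\varepsilon+\delta,\mathcal D+\delta)$.

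*Proof.* Write $Y=Y_j$, $g=g_j$ and $q=\frac d{dt}g(Y)$, so that the given observer has $\Phi=\Phi(t,z,Y,q)$. The signal $q$ is uniformly Lipschitz and takes values in a closed ball $Q$.

*Step 1: separating the dependence on $q$.* For vectors $\kappa$ with $|\kappa^\top q|\le1/2$ on $Q$, let
$$r_\kappa(q)=\frac1{1-\kappa^\top q}.$$
The closed linear span of these functions in $C(Q)$ contains their $\kappa$-derivatives at $\kappa=0$. It thus contains all monomials, and so equals $C(Q)$.

Take a fine partition of unity $\{p_i\}$ on $Q$, with points $q_i$ in the supports. Approximate each $p_i$ by a finite linear combination $\tilde p_i$ of the functions $r_\kappa$, so closely that $\sum_i|\tilde p_i-p_i|$ is uniformly small. Define
$$\tilde\Phi=\sum_i\tilde p_i(q)\,\Phi(t,z,Y,q_i)=\sum_{l=1}^{n}r_{\kappa_l}(q)\,\Phi_l(t,z,Y).$$
The difference $\tilde\Phi-\Phi$ and its first two $z$-derivatives can be made uniformly small. By Lemma 2, we may fix $\tilde\Phi$ so that its family has property $\mathsf P(\varepsilon+\delta/3,\mathcal D+\delta/3)$.

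*Step 2: producing the coefficients without $q$.* Fix $\gamma=\delta/(6n)$. For $l=1,\dots,n$, introduce a complex state $\xi_l$ governed by
$$\dot\xi_l=-\gamma\xi_l+i\Omega e^{i\theta_l},\qquad\theta_l=\Omega\big(t-\kappa_l^\top g(Y)\big), \tag{14}$$
where $\Omega>0$ will be chosen last. These equations use only $Y$, and their total divergence is $-2n\gamma=-\delta/3$.

Write $r_l(t)=r_{\kappa_l}(q(t))$, which is bounded and Lipschitz. Since $\dot\theta_l=\Omega/r_l$, the variable $\beta_l=\xi_l-r_le^{i\theta_l}$ satisfies
$$\dot\beta_l=-\gamma\beta_l-(\gamma r_l+\dot r_l)e^{i\theta_l}.$$
The size of this forcing does not depend on $\Omega$. Hence, after a transient, $\xi_l$, $\beta_l$ and $\dot\beta_l$ are bounded by a constant $M_1$ that is independent of $\Omega$ and of the initial state.

Let $\varrho:\mathbb C\to\mathbb C$ be smooth, compactly supported, and equal to the identity on $\{|\xi|\le M_1\}$. The new observer consists of (14) and
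$$\dot z=-\Lambda z+\sum_{l=1}^n\operatorname{Re}\big(e^{-i\theta_l}\varrho(\xi_l)\big)\,\Phi_l(t,z,Y). \tag{15}$$
It is regular with input $Y$. After the transient, (15) differs from the equation of Step 1 by
$$\Delta(t,z)=\sum_{l=1}^n\operatorname{Re}\big(e^{-i\theta_l}\beta_l\big)\,\Phi_l(t,z,Y).$$
This perturbation and its first two $z$-derivatives are bounded independently of $\Omega$.

For fixed $z$, the functions $r_l\beta_l\Phi_l$ and $r_l\beta_l\operatorname{div}_z\Phi_l$ are bounded and Lipschitz in time, uniformly in $z$ and $\Omega$. Since
$$e^{-i\theta_l}=\frac{ir_l}{\Omega}\,\frac d{dt}e^{-i\theta_l},$$
integration by parts gives (12) with $\iota=O(1/\Omega)$. For large $\Omega$, Lemma 2 applies with $\delta/3$. Adding the divergence of (14) completes the proof. ∎

We can now prove the main result.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. For all $\varepsilon,\delta>0$, there is a smooth time-varying observer that has accuracy $\varepsilon$ from every ball of initial states and satisfies
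$$\mathcal D\le\frac{\mathfrak h}{\varepsilon}+c_1+\delta .$$
Consequently (5) holds, and
$$\lim_{\varepsilon\to0}\varepsilon\,\mathcal D^*(\varepsilon)=\mathfrak h(W,\mathcal E).$$

*Proof.* Apply Lemma 3 with an accuracy slightly below $\varepsilon$. Then apply Lemma 4 for $j=J-1,\dots,0$, taking all tolerances small. The final observer has input $Y_0=y$. The lower bound in (5) is Theorem 1. ∎

**Remark 3.** These observers establish the sharpness of Theorem 1, and we do not propose them for implementation. They may have high order, fast carriers and large Lipschitz constants, and we make no claim about their sensitivity to noise. The next section gives a simple observer that suffices in an important case.

## 5. Optimality of boundary layers and limits of linear observers

### 5.1 The boundary-layer sliding mode observer

For the plant (2), we adopt the design conditions of [1, Theorem 1], specialized to the case without sensor disturbances.

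**Assumption 3.** The matrix $G$ has full column rank. The map $f$ is locally Lipschitz and has an incremental multiplier matrix $M_f$, meaning that
$$\begin{bmatrix}q-q'\\ f(q)-f(q')\end{bmatrix}^\top M_f\begin{bmatrix}q-q'\\ f(q)-f(q')\end{bmatrix}\ge0\qquad\text{for all }q,q'.$$
There are $P\succ0$, $L_1$, $L_2$, $F_s$ and $\alpha>0$ such that $G^\top P=F_sC_p$ and
$$\begin{bmatrix}P(A-L_1C_p)+(A-L_1C_p)^\top P+2\alpha P&PB_f\\ B_f^\top P&0\end{bmatrix}+\Theta^\top M_f\Theta\preceq0,$$
where $\Theta=\operatorname{diag}(C_q-L_2C_p,\ I)$.

Define
$$\Gamma(\xi,y)=A\xi+L_1(y-C_p\xi)+B_ff\big(C_q\xi+L_2(y-C_p\xi)\big).$$
Then $\dot x_p=\Gamma(x_p,y)+Gw$. Evaluating the matrix inequality on the increments of $\xi$ and $f$ gives
$$(\xi-\xi')^\top P\big(\Gamma(\xi,y)-\Gamma(\xi',y)\big)\le-\alpha(\xi-\xi')^\top P(\xi-\xi'). \tag{16}$$
Let $S=(G^\top PG)^{-1}F_s$ and $\Pi=I-GSC_p$. Then $SC_pG=I$ and $\Pi G=0$, and $\Pi$ is an orthogonal projection for the inner product defined by $P$.

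**Remark 4.** Assumption 3 implies Assumption 2 for (2)–(3). Take $Y_1=(y,S\dot y)$, and take $\zeta=\Pi x_p$ in $P$-orthonormal coordinates on the range of $\Pi$. Then
$$\dot\zeta=\Pi\,\Gamma(\zeta+GSy,y),\qquad x_p=\zeta+GSy,\qquad w=S\dot y-SC_p\Gamma(x_p,y),$$
and contraction follows from (16). Thus (5) holds for these plants, for all bodies $W$ and $\mathcal E$, whenever Assumption 1 holds.

We use the BL-SMO
$$\begin{aligned}
\sigma&=S(y-C_pz),&\hat x_p&=z+G\sigma,\\
\dot z&=\Gamma(\hat x_p,y)+G\hat w^\eta,\qquad&\hat w^\eta&=\frac{\rho\,\sigma}{\max\{|\sigma|,\eta\}}.
\end{aligned} \tag{17}$$
It differs from the observer of [1] in two ways. The sliding variable is normalized, and the model is evaluated at $\hat x_p$ rather than at $z$. The second change is the classical decoupling of a matched input [2].

**Theorem 3.** Let (2)–(3) satisfy Assumptions 1 and 3. Let $\rho_x$ bound $|w|$, fix $\rho>\rho_x$, and put $k=\rho/\eta$. Then the observer (17), with output $\hat w=(1-\lambda/k)\hat w^\eta$, has the following properties on every ball of initial states.

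(i) The state error $x_p-\hat x_p$ tends to zero exponentially.

(ii) The input error $w-\hat w$ converges uniformly to the set $W/k$.

(iii) The dissipation is at most $mk+c_2$, where $c_2$ does not depend on $\eta$.

In particular, suppose $W=\nu\mathcal E$, and choose $\eta=\rho\varepsilon/\nu$. Then the observer has accuracy $\varepsilon$ and dissipation at most $\mathcal D^*(\varepsilon)+c_0+c_2$.

*Proof.* Let $e=x_p-\hat x_p$ and $\tilde\Gamma=\Gamma(x_p,y)-\Gamma(\hat x_p,y)$. Since $e=\Pi(x_p-z)$ and $\sigma=SC_p(x_p-z)$,
$$\dot e=\Pi\tilde\Gamma,\qquad\dot\sigma=SC_p\tilde\Gamma+w-\hat w^\eta .$$
We have $e^\top P\Pi\tilde\Gamma=e^\top P\tilde\Gamma$, so (16) proves (i). It follows that $\tilde\Gamma\to0$ uniformly.

Since $\rho>\rho_x$, the variable $\sigma$ enters the layer $|\sigma|\le\eta$ in uniformly bounded time and stays there. In particular, $z=\hat x_p-G\sigma$ is bounded. Inside the layer,
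$$\dot\sigma=w-k\sigma+o(1). \tag{18}$$
Here $\hat w=(k-\lambda)\sigma$, so (3) and (18) give
$$\frac d{dt}(w-\hat w)=-k(w-\hat w)+v+o(1).$$
This proves (ii), because $W$ is convex.

Since $SC_pG=I$, almost everywhere
$$-\operatorname{div}_z(G\hat w^\eta)=\operatorname{tr}\frac{\partial\hat w^\eta}{\partial\sigma}\le mk .$$
The remaining term of the vector field is $\Gamma(\Pi z+GSy,y)$, which does not involve $\eta$. Its divergence is bounded by a constant $c_2$ when $(\hat x_p,y)$ lies in a fixed bounded neighborhood of the range of $(x_p,y)$. By (i), this is so after a uniformly bounded time, which proves (iii).

If $W=\nu\mathcal E$ and $k=\nu/\varepsilon$, then $mk=\mathfrak h/\varepsilon$ by Lemma 1(iv). The last claim now follows from Theorem 1. ∎

Between jumps, the inputs in [1] are only assumed to be uniformly continuous. For continuous inputs with a prescribed modulus, the unfiltered injection $\hat w^\eta$ is already order-optimal.

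**Corollary 1.** Let (2) satisfy Assumption 3, and let its trajectories from a ball remain in a compact set whenever $|w|\le\rho_x$. Let $\omega\not\equiv0$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Consider all inputs with
$$|w(t)|\le\rho_x,\qquad|w(t)-w(s)|\le\omega(|t-s|).$$
Let $\varepsilon^*(\mathcal D)$ be the infimal Euclidean accuracy of observers with dissipation at most $\mathcal D$, both taken over this class of inputs. Then there is $c\ge0$ such that, for all large $\mathcal D$,
$$\frac14\,\omega\Big(\frac m{\mathcal D+c}\Big)\le\varepsilon^*(\mathcal D)\le\omega\Big(\frac m{\mathcal D-c}\Big).$$
The upper bound is achieved by (17) with output $\hat w^\eta$.

*Proof.* Equation (18) and part (iii) of Theorem 3 do not use the model (3). Choose $c\ge\max\{c_2,0\}$ that also bounds the negative divergence of the drift of (2) near its compact set. By (18) and Jensen's inequality, the ultimate error of $\hat w^\eta=k\sigma$ is at most
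$$\int_0^\infty ke^{-ks}\omega(s)\,ds\le\omega(1/k).$$
Taking $k=(\mathcal D-c)/m$ gives the upper bound.

For the lower bound, use (3) with $\lambda=(\mathcal D+c)/m$ and $W=\nu\mathbb B$, where $\nu=\lambda\,\omega(1/\lambda)/2$. If $|w(0)|\le\nu/\lambda$, then $|w|\le\nu/\lambda$ and $|\dot w|\le2\nu$. By concavity and monotonicity,
$$|w(t)-w(s)|\le\omega(1/\lambda)\min\{1,\lambda|t-s|\}\le\omega(|t-s|).$$
For large $\mathcal D$ we also have $\nu/\lambda\le\rho_x$, so these inputs belong to the class. Theorem 1 applies with $c_0=c+m\lambda$ and $\mathfrak h=m\nu$. It gives $\varepsilon\ge\nu/(2\lambda)=\omega(1/\lambda)/4$. ∎

### 5.2 Componentwise tolerances

Suppose now that the disturbance has a Euclidean bound, while each channel must be estimated to within $\varepsilon$. Thus
$$W=\nu\mathbb B,\qquad\mathcal E=[-1,1]^m,\qquad\mathfrak h=\nu\,\mathfrak h_m, \tag{19}$$
where $\mathfrak h_m$ is the ordinary Cheeger constant of the cube. Its order of growth $\sqrt m$ is known; see [22] for the geometric context. We include a short computation.

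**Proposition 1.** We have $\mathfrak h_m\le\pi\sqrt m$ and $\mathfrak h_m/\sqrt m\to\pi$. Moreover, $\mathfrak h_m<m$ for every $m\ge2$.

*Proof.* As in Cheeger's inequality [16], take $u=\phi^2$ with $\phi(e)=\prod_i\cos(\pi e_i/2)$ on the cube. Then
$$\int|\nabla u|\le2\|\phi\|_{L^2}\|\nabla\phi\|_{L^2}=\pi\sqrt m\int u .$$

For the lower bound, fix $0<\theta<\pi/2$. Set $T_i=\tan(\theta e_i)$, $b=\sqrt{1+|T|^2}$ and $\varphi=T/b$, so that $|\varphi|<1$. For $m>1+\sec^2\theta$,
$$\operatorname{div}\varphi=\frac{\theta(m+|T|^2)}b-\frac{\theta\sum_iT_i^2(1+T_i^2)}{b^3}
\ \ge\ \theta\Big(b+\frac{m-1-\sec^2\theta}{b}\Big)\ \ge\ 2\theta\sqrt{m-1-\sec^2\theta}.$$
Apply Lemma 1(i), let $m\to\infty$, and then let $\theta\to\pi/2$.

Finally, products of test functions give $\mathfrak h_{m+1}\le\mathfrak h_m+\mathfrak h_1=\mathfrak h_m+1$. The square has $\mathfrak h_2=1+\sqrt\pi/2<2$ [21]. ∎

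Linear observers cannot benefit from this small constant. We prove this by applying Theorem 1 to many copies of the same observer.

**Theorem 4.** Suppose Assumption 1 and (19) hold, with $a$ linear. Then every observer of accuracy $\varepsilon$ whose maps $F$ and $h$ are linear in $(z,y)$ satisfies
$$\mathcal D\ge\frac{m\nu}{\varepsilon}-c_0 .$$
The observer may have any order and may be time-varying.

*Proof.* A solution from the zero initial state is half the difference of two solutions with a common admissible initial state and disturbances $\pm v$. Such solutions are therefore bounded and have ultimate error at most $\varepsilon$. Write their $i$th error component as $\int_0^tk_i(t,s)v(s)\,ds$, where $k_i$ is a row vector. Maximizing over $v$ gives
$$\limsup_{t\to\infty}\ \nu\int_0^t|k_i(t,s)|\,ds\le\varepsilon . \tag{20}$$
Taking differences also shows that unforced solutions from a ball of radius $\iota$ about the origin are bounded and have ultimate error $O(\iota)$.

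Run $n$ copies of the plant and the observer from small balls about the origin. Arrange their disturbances as the columns of a matrix $V\in\mathbb R^{m\times n}$, and arrange their errors likewise. In $\mathbb R^{m\times n}$, define
$$W_n=\{V:\ VV^\top\preceq I\},\qquad\mathcal E_n=\{V:\ \text{every row of }V\text{ has norm at most }1\}.$$
If $V(t)\in\nu W_n$, then each column is an admissible disturbance, and $|k_iV|\le\nu|k_i|$. By (20), the product observer has accuracy $\varepsilon+\delta$ in the norm of $\mathcal E_n$, for any $\delta>0$, once the initial balls are small enough.

The divergence of a linear observer does not depend on the trajectory, so the product observer has dissipation $n\mathcal D$. Theorem 1 and Lemma 1(iv) give
$$n(\mathcal D+c_0)\ge\frac{mn\nu}{\varepsilon+\delta}\Big(\frac{\operatorname{vol}W_n}{\operatorname{vol}\mathcal E_n}\Big)^{1/(mn)}. \tag{21}$$

A uniformly distributed point $V$ of $\mathcal E_n$ has independent rows of norm at most one. The inner product of two distinct rows has second moment at most $1/n$. Hence, for large $n$, we have $VV^\top\preceq(1+\delta)^2I$ with probability at least $1/2$. Therefore
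$$(1+\delta)^{mn}\operatorname{vol}W_n\ge\tfrac12\operatorname{vol}\mathcal E_n .$$
Substitute this into (21), divide by $n$, let $n\to\infty$, and then let $\delta\to0$. ∎

## 6. Examples

Both examples use the chain
$$\dot x_i=-\lambda x_i+x_{i+1}\quad(1\le i<r),\qquad\dot x_r=-\lambda x_r+v,\qquad y=x_1,\qquad w=x_r,$$
where $x_i\in\mathbb R^m$, $r\ge2$ and $\lambda>0$. Here $w=(\frac d{dt}+\lambda)^{r-1}y$, so the task is differentiation. Assumptions 1 and 2 hold with $c_0=rm\lambda$ and no zero dynamics. Hence
$$\frac{\mathfrak h}{\varepsilon}-rm\lambda\le\mathcal D^*(\varepsilon)\le\frac{\mathfrak h}{\varepsilon}.$$
The leading term does not depend on the number of differentiations.

### 6.1 Example 1

Let $m=1$, $r=2$ and $|v|\le\nu$. The observer
$$\dot z=-\lambda y+k(y-z),\qquad\hat w=(k-\lambda)(y-z)$$
has the dynamics of (17) inside the layer. Its accuracy is $\nu/k$ and its dissipation is $k$. By Theorem 1, any other observer with this accuracy has dissipation at least $k-2\lambda$. If it has order $N$ and Lipschitz constant $L$ in its state, then $NL\ge k-2\lambda$.

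### 6.2 Example 2

Let $r=2$, and take the sets (19). Using the observer of Example 1 in each channel gives dissipation $m\nu/\varepsilon$. By Theorem 4, no linear observer improves on this by more than $2m\lambda$. Theorem 2 and Proposition 1 give the following limits of $\varepsilon\mathcal D/\nu$ as $\varepsilon\to0$.

| Channels | Infimum over linear observers | Infimum over all observers |
|---|---|---|
| $1$ | $1$ | $1$ |
| $2$ | $2$ | $1+\sqrt\pi/2\approx1.886$ |
| $100$ | $100$ | at most $10\pi\approx31.4$ |
| $m\to\infty$ | $m$ | $(\pi+o(1))\sqrt m$ |

Intuitively, a disturbance of bounded Euclidean norm cannot push hard on all channels at once. A nonlinear injection can reserve its high gain for the channels that are close to their tolerance.

## 7. Conclusions

For plants with bounded trajectories that satisfy Assumptions 1 and 2, the least dissipation of a Lipschitz observer of accuracy $\varepsilon$ is $\mathfrak h(W,\mathcal E)/\varepsilon+O(1)$. The trade-off seen in boundary-layer designs is thus shared by all such observers, and its constant is the solution of an isoperimetric problem. Under the design conditions of [1], the BL-SMO (17) attains this constant when the error and the disturbance are measured in the same norm. With Euclidean disturbance bounds and componentwise tolerances, nonlinear observers improve on all linear ones by a factor that grows without bound with the number of channels, even for linear plants.

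Our analysis assumes noise-free measurements, and the general construction uses fast oscillations. It remains open whether the Cheeger constant can be attained with a bounded order and gains of moderate size.
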